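\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title[The Convexity Defect]{The Convexity Defect of Lagrangians\\
Depending on the Free End-Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider scalar variational problems on a compact time scale whose Lagrangian depends on the free end-point and whose second variation lies between zero and the Dirichlet form. We determine how much kinetic energy must be added, in the worst case, before the functional admits a jointly convex Lagrangian. Up to an additive error of at most $11$, the answer is a Hardy constant of the time scale. It is $N/2+O(1)$ for $N$ unit steps, bounded independently of the horizon in the $q$-calculus, and infinite in continuous time.
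\end{abstract}

\maketitle

\section{Introduction}

The theory of time scales goes back to Aulbach and Hilger \cite{AH}. It allows differential, difference and $q$-difference equations to be studied together \cite{BP}. The associated calculus of variations \cite{Bohner} contains the continuous, discrete and quantum theories, and its theorems often read the same in all three. This paper concerns a question on which they differ.

Malinowska and Torres \cite{MT} studied the problem
\begin{equation}\label{vp}
\text{minimize}\quad
\cL_f(x)=\int_a^T f\bigl(t,x^\sigma(t),x^\Delta(t),x(T)\bigr)\Delta t,
\qquad x(a)=\alpha,
\end{equation}
in which $x(T)$ is free. They found its natural boundary condition. They also proved that an extremal is a global minimizer when $f(t,x,v,z)$ is jointly convex in $(x,v,z)$; see \cite[Theorem~3.5]{MT}, which is stated for linear control systems. The problem has applications in economics \cite{CTZ}, and the sufficient conditions in its later extensions rest on joint convexity as well \cite{MM,MT2}.

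The conclusion only needs $\cL_f$ to be convex. Since a functional has many Lagrangians, the sufficiency theorem reaches every functional that has at least one jointly convex Lagrangian. We ask how much it leaves out. Write $\|h\|^2=\int_a^T(h^\Delta)^2\Delta t$, and consider all $f$ whose second variation lies between $0$ and $\|h\|^2$. The \emph{convexity defect} $d(\T)$ is the infimum of the $\nu\ge0$ such that, for all these $f$, the Lagrangian $f+\nu v^2/2$ defines the same functional as a jointly convex one. We prove that
\[
\Lambda(\T)\le d(\T)\le\Lambda(\T)+11
\]
on every compact time scale. Here $\Lambda(\T)\in[0,\infty]$ is the best constant in the Hardy inequality
\begin{equation}\label{hardy}
\sum_{t\in\T^\circ}\frac{(T-a)\,h(t)^2}{(t-a)(T-t)}\le\Lambda(\T)\,\|h\|^2,
\qquad h(a)=h(T)=0,
\end{equation}
and $\T^\circ$ consists of the points of $\T$ that have at least two points of $\T$ on each side.

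In continuous time the defect is infinite. Indeed, there are real-analytic Lagrangians whose second variation is uniformly as close as we please to $\|h\|^2$ and which are equivalent to no jointly convex Lagrangian. On $\{0,\dots,N\}$ the defect is $N/2+O(1)$. This growth is caused by the end-point. Without dependence on $x(T)$, the defect on any finite time scale is $0$ for one state variable and at most $16m$ for $m$ state variables.

Convexity of classical integrals with non-convex integrands was investigated by Dacorogna \cite{Dac}, who characterized it for two classes of integrands; see also \cite{DD}. On a finite time scale, \eqref{vp} is a partially separable function with a chordal sparsity pattern. For such patterns Griewank and Toint \cite{GT} showed that the terms can be made convex locally, by shifting quadratic terms among them; the underlying matrix theorem is also in \cite{AHMR}. Global convex decompositions are studied in \cite[Section~8]{KKRSS}, where sufficient conditions are given. We know of no earlier lower bound for the defect of \eqref{vp}, and of no upper bound in terms of the geometry of the time scale.

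Section~\ref{sec:prm} collects the tools we need. Section~\ref{sec:mr} begins with the main result (Theorem~\ref{thm:main}). The lower bound comes from an averaging test for convex Lagrangians (Theorems~\ref{thm:acc} and~\ref{thm:low}), and the upper bound from a construction of such Lagrangians (Theorem~\ref{thm:up}). Corollaries~\ref{cor:R}--\ref{cor:few} treat particular time scales and characterize those with finite defect. We finish by comparing with the classical problem.

\section{Preliminaries}\label{sec:prm}

For the calculus on time scales we refer to \cite{BP}, and for the Lebesgue delta integral to \cite{Gus}. Let $\T\subset\R$ be compact, with minimum $0$ and maximum $1$. As usual, $\sigma$ is the forward jump, $\mu(t)=\sigma(t)-t$, and $x^\sigma=x\circ\sigma$. The integral $\int_s^t$ is taken over $[s,t)\cap\T$, with respect to Lebesgue measure plus a mass $\mu(r)$ at each right-scattered point $r$.

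Let $X=X(\T)$ be the space of Lipschitz functions $x:\T\to\R$ with $x(0)=0$, with inner product $\langle x,h\rangle=\int_0^1x^\Delta h^\Delta\Delta t$. This is the ordinary Dirichlet product of the extensions that are affine across the gaps of $\T$. In particular $\sup|x|\le\|x\|$. Let $Y=\{x\in X:x(1)=0\}$ and $\ell(t)=t$. We always write
\[
x=y+z\ell,\qquad y\in Y,\quad z=x(1),\qquad \|x\|^2=\|y\|^2+z^2 .
\]
If $\Sb\subset\T$ is finite and contains $0$ and $1$, affine interpolation identifies $X(\Sb)$ isometrically with a subspace of $X(\T)$. The orthogonal projection onto this subspace is interpolation at the points of $\Sb$.

For the rest of this section let $\T=\{0<t_1<\dots<t_n<1\}$ with $n\ge2$. We use the coordinates $y_i=y(t_i)$ and $z$, with corresponding basis $e_1,\dots,e_n,\ell$, and write $\partial_i=\partial/\partial y_i$.

\begin{definition}
A \emph{chain function} is a function $\sum_{k=1}^{n-1}\phi_k(y_k,y_{k+1},z)$ on $X$. It is \emph{termwise convex} if all the $\phi_k:\R^3\to\R$ can be chosen convex.
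\end{definition}

Let $\cI$ consist of the \emph{pairs} $\{k,k+1\}$, $1\le k\le n-1$, and the \emph{singletons} $\{j\}$, $2\le j\le n-1$. Put $\epsilon_I=1$ for pairs and $\epsilon_I=-1$ for singletons. Let $P_I$ be interpolation at $0$, $1$ and the $t_i$ with $i\in I$. For $\omega\in Y$ and any $I\subset\{1,\dots,n\}$, let $\omega^I$ be $\omega$ with the coordinates in $I$ replaced by zero.

Part (i) of the next lemma is a form of the clique--separator formula for graphical models. Part (ii) is a special case of \cite{AHMR,GT}.

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(i)] If $\Phi$ is a chain function, $x\in X$ and $\omega\in Y$, then
\[
\Phi(x)=\sum_{I\in\cI}\epsilon_I\,\Phi(P_Ix+\omega^I).
\]
\item[(ii)] A nonnegative quadratic form that is a chain function is termwise convex.
\item[(iii)] A locally uniform limit of termwise convex functions is termwise convex.
\end{itemize}
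\end{lemma}

\begin{proof}
(i) It suffices to take $\Phi=\phi(y_i,y_{i+1},z)$. The pair $\{i,i+1\}$ contributes $\Phi(x)$. For $k>i$, the arguments belonging to $\{k,k+1\}$ and $\{k\}$ agree on $[0,t_k]$ and at $1$, so their contributions cancel. For $k<i$, the arguments belonging to $\{k,k+1\}$ and $\{k+1\}$ agree on $[t_{k+1},1]$, with the same result.

(ii) Complete the square in $y_1$; if the coefficient of $y_1^2$ is zero, then $y_1$ does not occur. This removes the square of a linear form in $(y_1,y_2,z)$ and leaves a nonnegative form of the same type in the other variables. Continue by induction.

(iii) Subtract from each term a supporting affine function at the origin. The sum of these affine functions supports the whole function there, so its coefficients stay bounded along the sequence. The remaining terms are convex and nonnegative, and their sum is locally bounded along the sequence. Hence they converge along a subsequence.
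\end{proof}

Denote the left-hand side of \eqref{hardy} by $W(h)$. For $y\in Y$ we have $\|P_{\{j\}}y\|^2=y_j^2/(t_j(1-t_j))$. Applying (i) to $\|x\|^2$, we get
\begin{equation}\label{W}
\sum_{\text{singletons}}\|P_Iy\|^2=W(y),\qquad
\sum_{\text{pairs}}\|P_Iy\|^2=\|y\|^2+W(y).
\end{equation}

\section{Main Results}\label{sec:mr}

Let $\T$ be a compact time scale with minimum $a$ and maximum $T>a$. Neither $\Lambda(\T)$ nor $d(\T)$ is affected by a translation of $x$ or an increasing affine change of $t$. We therefore take $\alpha=0$, $a=0$ and $T=1$. If $\T^\circ$ is empty, then $\Lambda(\T)=0$.

We call $f$ \emph{regular} if $f$ and its partial derivatives up to second order in $(x,v,z)$ are continuous on $\T\times\R^3$. Let $\cC$ be the set of functionals $\Phi=\cL_f$, with $f$ regular, such that
\begin{equation}\label{class}
0\le\Phi''(x)[h,h]\le\|h\|^2\qquad\text{for all }x,h\in X.
\end{equation}

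\begin{definition}
A functional $F:X\to\R$ \emph{has a convex Lagrangian} if $F=\cL_g$, where $g:\T\times\R^3\to\R$ is Borel, convex in $(x,v,z)$ for each $t$, and integrable along each $x\in X$. The \emph{convexity defect} of $\T$ is
\[
d(\T)=\inf\bigl\{\nu\ge0:\ \tfrac\nu2\|\cdot\|^2+\Phi
\text{ has a convex Lagrangian for all }\Phi\in\cC\bigr\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
For every compact time scale $\T$ with at least two points,
\[
\Lambda(\T)\le d(\T)\le\Lambda(\T)+11 .
\]
If $\T$ has $N+1\ge4$ points, then also $d(\T)\le N-3$.
\end{theorem}

The theorem is the combination of Theorems~\ref{thm:acc}, \ref{thm:low} and~\ref{thm:up} below.

\begin{remark}\label{rem:cond}
Let $f$ be regular and $A\|h\|^2\le\cL_f''(x)[h,h]\le B\|h\|^2$, where $0<A<B$. Then $\cL_f/(B-A)=\frac\nu2\|\cdot\|^2+\Phi$ with $\Phi\in\cC$ and $\nu=A/(B-A)$. Thus $B/A<1+1/d(\T)$ guarantees a convex Lagrangian, and no larger threshold does.
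\end{remark}

\begin{remark}
In \cite{MT} the admissible functions are of class $C^1_{rd}$. Two locally bounded Lagrangians that are continuous in $(x,v,z)$ and give the same functional on that class also do so on $X$. To see this, approximate $x^\Delta$ boundedly and almost everywhere by continuous functions. So our lower bounds apply in the setting of \cite{MT}.
\end{remark}

\subsection{Lower bounds}

Let $0=s_0<\dots<s_p=1$ be points of $\T$. We say that $F$ \emph{splits} along this partition if $F=G_1+\dots+G_p$, where each $G_k:X\to\R$ is convex and depends only on $x|_{[s_{k-1},s_k]}$ and $x(1)$. A functional with a convex Lagrangian splits along every partition.

Convexity of $F$ tests all parts of the integral at one function. The next lemma shows that, if $F$ splits, the parts may on average be tested at different functions, and so at different values of the end-point.

\begin{lemma}\label{lem:test}
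Let $f$ be regular and put $F_k(x)=\int_{s_{k-1}}^{s_k}f(t,x^\sigma,x^\Delta,x(1))\Delta t$. Assume that $|F_k''(x)[u,u]|\le C\|u\|^2$ for all $k$ and all $x,u\in X$, and that $\cL_f$ splits along the partition. Let $x_1,\dots,x_p\in X$ and $h,w\in Y$, with $w(s_k)\ne0$ for $0<k<p$. Then
\begin{equation}\label{test}
\frac1{2R}\int_{-R}^R\sum_{k=1}^pF_k''(x_k+rw)[h,h]\,dr\ge-\frac{C'}R
\qquad(R>0),
\end{equation}
where $C'$ depends neither on $R$ nor on the functionals $G_k$ of the splitting.
\end{lemma}

\begin{proof}
Put
\[
S_k=\sum_{j\le k}(G_j-F_j)=-\sum_{j>k}(G_j-F_j),\qquad S_0=S_p=0 .
\]
Suppose that $x$ and $\tilde x$ agree at $s_k$ and at $1$. Let $\hat x$ equal $x$ up to $s_k$ and $\tilde x$ afterwards. The two formulas give $S_k(x)=S_k(\hat x)=S_k(\tilde x)$. Hence $S_k(x)$ depends only on $x(s_k)$ and $x(1)$.

The second differences $G_j(x+u)+G_j(x-u)-2G_j(x)$ are nonnegative, and their sum is at most $pC\|u\|^2$. So on each finite-dimensional subspace $G_j$ is convex and semiconcave, and has a $pC$-Lipschitz gradient. It follows that, for $0<k<p$, the function
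\[
U_k(\xi)=S_k\Bigl(x_k+\frac{\xi w}{w(s_k)}\Bigr)
-S_k\Bigl(x_{k+1}+\frac{\xi w}{w(s_k)}\Bigr)
\]
has a Lipschitz derivative. Its two arguments differ by a fixed vector, so $U_k'$ is also bounded, by a constant independent of the $G_j$.

For $\eta\in Y$, the relation $G_k-F_k=S_k-S_{k-1}$ gives
\[
\sum_{k=1}^pG_k(x_k+\eta)=\sum_{k=1}^pF_k(x_k+\eta)+\sum_{k=1}^{p-1}U_k(\eta(s_k)).
\]
The left-hand side is convex in $\eta$. For almost every $r$ we may differentiate twice at $\eta=rw$ in the direction $h$, and obtain
\[
\sum_{k=1}^pF_k''(x_k+rw)[h,h]+\sum_{k=1}^{p-1}h(s_k)^2\,U_k''(rw(s_k))\ge0 .
\]
Now integrate, using $\bigl|\int_{-R}^RU_k''(rw(s_k))\,dr\bigr|\le2\sup|U_k'|/|w(s_k)|$.
\end{proof}

If $\T$ has an accumulation point in $(0,1)$, then $h(t)=t(1-t)$ shows that $\Lambda(\T)=\infty$. In this case a single example works for all $\nu$.

\begin{theorem}\label{thm:acc}
Suppose that $\T$ has an accumulation point in $(0,1)$. There is $c\in C^\infty(\R^2)$ such that, for every $\varepsilon>0$, the functional
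\begin{equation}\label{cos}
F(x)=\int_0^1\Bigl(\tfrac12\bigl(x^\Delta(t)\bigr)^2
+\varepsilon\,c(t,x(1))\cos x^\sigma(t)\Bigr)\Delta t
\end{equation}
satisfies $\bigl|F''(x)[h,h]-\|h\|^2\bigr|\le4\varepsilon\|h\|^2$ for all $x,h\in X$, but fails to split along some partition. In particular, $F$ has no convex Lagrangian, and $d(\T)=\infty$.
\end{theorem}

\begin{proof}
For some $\delta>0$, the set $\T\cap(\delta,1-\delta)$ contains a strictly monotone sequence $\tau_1,\tau_2,\dots$. Let $J_k$ be the closed interval with ends $\tau_{4k}$ and $\tau_{4k+2}$. Its interior contains $\tau_{4k+1}$, and so has positive delta measure. Choose smooth $c_k\ge0$, vanishing outside the interior of $J_k$, with $\int_0^1c_k\Delta t=1$. Note that $\sigma(t)\in J_k$ whenever $c_k(t)\neq0$.

Choose a smooth $\chi$, supported in some interval $(-K,K)$, with $\chi(0)=1$ and $|\chi|,|\chi'|,|\chi''|\le1$. Put
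\[
c(t,z)=\sum_{k\ge1}c_k(t)\,\chi(z-2Kk).
\]
Near each $z$ at most one term is present. Hence the second variation of the cosine term in \eqref{cos}, over any subinterval, is at most $4\varepsilon\sup|h|^2\le4\varepsilon\|h\|^2$ in absolute value.

Fix $h\in Y$ equal to $1$ on $[\delta,1-\delta]$, and an integer $p>\|h\|^2/\varepsilon$. Cut $[0,1]$ at the points $\tau_{4k+3}$, $1\le k<p$. Each piece contains exactly one of $J_1,\dots,J_p$. Take $w\in Y$ that vanishes on these intervals but not at the cut points. To the piece containing $J_k$ assign a function in $X$ that vanishes on $J_k$ and has the value $2Kk$ at $1$. With these choices, the integrand in \eqref{test} is the negative constant $\|h\|^2-\varepsilon p$. So $F$ does not split.

Finally, let $\Gamma(x)=\int_0^1c(t,x(1))\cos x^\sigma\Delta t$. Then $\Phi=\frac14\|\cdot\|^2+\frac18\Gamma$ belongs to $\cC$. For every $\nu\ge0$, the functional $\frac\nu2\|\cdot\|^2+\Phi$ is a positive multiple of one of the form \eqref{cos}. Thus $d(\T)=\infty$.
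\end{proof}

In continuous time the example can be made explicit and real-analytic.

\begin{example}
Let $\T=[0,1]$, and in \eqref{cos} take
\[
c(t,z)=s\,e^{-s^2(t-\sin s)^2},\qquad s=\log(3+z^2).
\]
The substitution $u=s(t-\sin s)$ gives $\int_0^1|\partial_s^jc|\,dt=O(s^j)$ for $j=0,1,2$. Also $|s'(z)|\le2e^{-s/2}$ and $|s''(z)|\le2e^{-s}$. So $c$, $c_z$ and $c_{zz}$ are bounded in $L^1(0,1)$ uniformly in $z$, and
\[
(1-C\varepsilon)\|h\|^2\le F''(x)[h,h]\le(1+C\varepsilon)\|h\|^2
\]
with an absolute constant $C$. For small $\varepsilon$ the functional is strictly convex. The Euler--Lagrange equation and the natural boundary condition of \cite{MT} are then sufficient for a global minimum.

Nevertheless, $F$ has no convex Lagrangian for any $\varepsilon>0$. Fix $h\in Y$ with $0\le h\le1$ and $h=1$ on $[1/3,2/3]$. Take $p>\|h\|^2/\varepsilon$ disjoint closed intervals $J_k\subset(1/3,2/3)$, with midpoints $\tau_k$. As $z\to\infty$ through values with $\sin s=\tau_k$, the measure $c(t,z)\,dt$ tends to a point mass $\sqrt\pi$ at $\tau_k$. Choose $z_k$ so that its mass in $J_k$ exceeds its mass outside $J_k$ by at least $1$. In the preceding proof, use the end-point values $z_k$ in place of $2Kk$. The integrand in \eqref{test} is then at most $\|h\|^2-\varepsilon p<0$.
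\end{example}

On the remaining time scales we adapt the Lagrangian to the test function in the Hardy inequality.

\begin{theorem}\label{thm:low}
If $\T$ has no accumulation point in $(0,1)$, then $d(\T)\ge\Lambda(\T)$.
\end{theorem}

\begin{proof}
Suppose that $\frac\nu2\|\cdot\|^2+\Phi$ has a convex Lagrangian for all $\Phi\in\cC$. Every nonempty finite subset of $\T^\circ$ lies in $\{t_2,\dots,t_{n-1}\}$ for some consecutive points $t_1<\dots<t_n$ of $\T\cap(0,1)$. Put $\Sb=\{0,t_1,\dots,t_n,1\}$, and let $W$ and $P_I$ refer to $\Sb$. Interpolation does not increase the norm, so it suffices to prove that $W(h)\le\nu\|h\|^2$ for $h\in Y(\Sb)$.

Let $h^k=P_{\{k,k+1\}}h$ for $1\le k\le n-1$. For $x=y+z\ell\in X(\T)$ we have
\[
\langle x,h^k\rangle=\alpha_k\,y(t_k)+\alpha_k'\,y(t_{k+1}),
\]
where $\alpha_k$ and $\alpha_k'$ are the drops in the slope of $h^k$ at $t_k$ and $t_{k+1}$. Each of them is a nonzero linear function of $h$. By density we may assume that none vanishes. Put $L_k(x)=\langle x,h^k\rangle/\|h^k\|$, so that $L_k(x)^2+z^2\le\|x\|^2$. For $K>0$ define
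\[
\Theta_k(x)=\sqrt{1+L_k(x)^2+(z-kK)^2},\qquad
\Phi(x)=\frac12\|x\|^2-\frac1{1+2n/K}\sum_{k=1}^{n-1}\Theta_k(x).
\]
Each $\Theta_k$ is a smooth function of $(x^\sigma(t_k),x^\Delta(t_k),x(1))$, and $t_k$ is isolated. So $\Phi$ has a regular Lagrangian in which $\Theta_k$ enters only at $t=t_k$.

The Hessian of $\sqrt{1+|u|^2}$ lies between $0$ and $(1+|u|^2)^{-1/2}$ times the identity. Moreover, $|z-kK|<K/2$ for at most one $k$. Hence $0\le\sum_k\Theta_k''(x)[u,u]\le(1+2n/K)\|u\|^2$, and $\Phi\in\cC$.

Apply Lemma~\ref{lem:test} to $\frac\nu2\|\cdot\|^2+\Phi$ with the cut points $t_2,\dots,t_{n-1}$. The $k$th piece contains $\Theta_k$. Take $x_k=kK\ell$, and define $w\in Y(\Sb)$ by
\[
w(t_1)=1,\qquad w(t_{k+1})=-\alpha_kw(t_k)/\alpha_k' .
\]
No $w(t_k)$ is zero. Along the line $x_k+rw$ we have $L_k=0$ and $z=kK$, so
\[
\Theta_k''(x_k+rw)[h,h]=L_k(h)^2=\|h^k\|^2 .
\]
Letting $R\to\infty$ in \eqref{test} and using \eqref{W}, we find
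\[
(\nu+1)\|h\|^2\ge\frac{\|h\|^2+W(h)}{1+2n/K}.
\]
It remains to let $K\to\infty$.
\end{proof}

\begin{remark}
The obstruction can be placed in any prescribed weak neighborhood of zero. Indeed, \eqref{test} is already violated for one value of $R$, which does not depend on the $G_k$. So the argument takes place in a set $\{\|x^\Delta\|_\infty<M\}$, which is convex and closed under the gluing used in Lemma~\ref{lem:test}. The rescaling $\Phi(x)\mapsto\delta^2\Phi(x/\delta)$ preserves $\cC$ and replaces $M$ by $\delta M$.
\end{remark}

\subsection{Upper bounds}

Let first $\T$ be finite with $n\ge2$ interior points, and use the notation of Section~\ref{sec:prm}. For $1\le k<n$, the triple $(x^\sigma(t_k),x^\Delta(t_k),z)$ is an invertible linear function of $(y_k,y_{k+1},z)$. The first and last steps involve only $(y_1,z)$ and $(y_n,z)$. Hence each $\cL_f$ is a chain function, and it has a convex Lagrangian if and only if it is termwise convex.

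Divide $\cI$ into five \emph{classes}, some possibly empty: the pairs $\{k,k+1\}$ according to $k$ modulo $3$, and the singletons according to parity. Distinct members of one class are at distance at least $2$. We isolate the local parts of a functional by averaging out the other variables, as in Hoeffding's decomposition \cite{Hoef}, but over boxes whose size tends to infinity.

\begin{lemma}\label{lem:avg}
Let $\Phi$ be a $C^\infty$ chain function that satisfies \eqref{class} and has bounded derivatives of each order at least $2$. There are $C^\infty$ functions $\Psi_I$ on $X$, $I\in\cI$, with bounded third derivatives, such that the following hold for $B_I=\Psi_I''$.
\begin{itemize}
\item[(i)] $0\le B_I(x)[h,h]\le\|h\|^2$.
\item[(ii)] If $i\notin I$, then $B_I(x)$ does not depend on $y_i$, and $B_I(x)[e_i,\cdot\,]$ does not depend on $x$.
\item[(iii)] $\Phi-\sum_{I\in\cI}\epsilon_I\Psi_I\circ P_I$ is affine.
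\item[(iv)] If $\cA$ is a class and $x(1)=x'(1)$, then the bilinear form
\[
\sum_{I\in\cA}\pm\bigl(B_I(x)-B_I(x')\bigr)
\]
has norm at most $1$ for every choice of signs.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega\in Y$ have independent coordinates, uniform on $[-R,R]$. For every subset $I$ of $\{1,\dots,n\}$, consider the function $x\mapsto\mathbb E\,\Phi(x+\omega^I)$ minus its first-order Taylor polynomial at $0$. Its derivatives of each order at least $2$ are bounded uniformly in $R$. Along a sequence $R\to\infty$, all these functions converge locally uniformly, with all derivatives, to limits $\Psi_I$. Property (i) is inherited from $\Phi$, for every subset $I$. Property (iii) follows from Lemma~\ref{lem:chain}(i).

If $i\notin I$, integration in $\omega_i$ gives $\mathbb E\,\partial_i\Phi''(x+\omega^I)=O(1/R)$. Thus $\partial_iB_I=0$. By the symmetry of third derivatives, $B_I[e_i,\cdot\,]$ is constant. This proves (ii), again for every subset $I$.

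Let $J$ be the union of a class $\cA$, and let $i\in I\in\cA$. The function $\partial_i\Phi$ involves only $y_{i-1},y_i,y_{i+1},z$, and $\omega^J$ agrees with $\omega^I$ in these coordinates. Hence $\partial_iB_J=\partial_iB_I$. Together with (ii), this shows that $B_J-\sum_{I\in\cA}B_I$ does not depend on $y$. So the sum in (iv) with all signs positive equals $B_J(x)-B_J(x')$, which has norm at most $1$ by (i). Exchanging the coordinates of $x$ and $x'$ in one set $I$ reverses the sign of that term and leaves the others unchanged.
\end{proof}

\begin{theorem}\label{thm:up}
Let $\T$ be a compact time scale with $\Lambda=\Lambda(\T)<\infty$, and let $\Phi\in\cC$. Then $\frac\nu2\|\cdot\|^2+\Phi$ has a convex Lagrangian for $\nu=\Lambda+11$. If $\T$ has $N+1$ points, the same holds for $\nu=\max\{N-3,0\}$.
\end{theorem}

\begin{proof}
If $\T$ has at most four points, then $x$ is a linear function of $(x^\sigma(t),x^\Delta(t),z)$ for a single $t$. Every convex functional then has a convex Lagrangian. In Steps 1--3 we assume that $\T$ is finite, with $n=N-1\ge2$ interior points.

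\emph{Step 1: the bound $N-3$.} There are $n-2=N-3$ singletons. By Lemma~\ref{lem:chain}(i) with $\omega=0$,
\begin{multline*}
\tfrac{n-2}2\|x\|^2+\Phi(x)=\sum_{\text{pairs}}\Phi(P_Ix)
+\sum_{\text{singletons}}\Bigl(\tfrac12\|P_Ix\|^2-\Phi(P_Ix)\Bigr)\\
+\tfrac12\sum_{\text{singletons}}\bigl(\|x\|^2-\|P_Ix\|^2\bigr).
\end{multline*}
The first two sums are termwise convex by \eqref{class}, and the third by Lemma~\ref{lem:chain}(ii).

\emph{Step 2: the derivatives involving $z$.} Mollification preserves chain functions and \eqref{class}. By Lemma~\ref{lem:chain}(iii), we may therefore assume that Lemma~\ref{lem:avg} applies. For $x=y+z\ell$ put
\[
b_I(y,z)=B_I(x)[\,\cdot\,,\ell]\in Y^*,\qquad c_I(y,z)=B_I(x)[\ell,\ell]\in[0,1].
\]
Along a sequence $R\to\infty$, the means of $b_I(y,0)$ over $y\in[-R,R]^n$ converge to some $\beta_I\in Y^*$. The means of $b_I(y,z)$ have the same limit for every $z$, because $\partial_zb_I(y,z)(e_i)=\partial_ic_I(y,z)$ has mean $O(1/R)$. Put $u_I=b_I-\beta_I$.

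Let $\cA$ be a class. Averaging the squared norm over the signs in Lemma~\ref{lem:avg}(iv), we obtain
\[
\sum_{I\in\cA}\|b_I(y,z)-b_I(y',z)\|^2\le1 .
\]
Taking means in $y'$ and using Jensen's inequality gives $\sum_{I\in\cA}\|u_I(y,z)\|^2\le1$. Property (iv) also gives $\sum_{I\in\cA}|c_I(y,z)-c_I(0,z)|\le1$. The terms of each sum depend on disjoint sets of coordinates of $y$, so they can be maximized separately. Summing over the five classes, we find that for every $z$
\begin{equation}\label{five}
\sum_{I\in\cI}\sup_y\|u_I(y,z)\|^2\le5,\qquad
\sum_{I\in\cI}\sup_y|c_I(y,z)-c_I(0,z)|\le5 .
\end{equation}

We have $P_I\ell=\ell$, and $B_I(P_Ix)=B_I(x)$ by (ii). So differentiating (iii) gives, for $\eta\in Y$,
\begin{equation}\label{sums}
\sum_I\epsilon_Ic_I(y,z)=\Phi''(x)[\ell,\ell]\ge0,\qquad
\sum_I\epsilon_Ib_I(y,z)(P_I\eta)=\Phi''(x)[\eta,\ell].
\end{equation}
Taking means in the second identity shows that $\beta=\sum_I\epsilon_I\beta_I\circ P_I\in Y^*$ has norm at most $1$.

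\emph{Step 3: the convex terms.} Put $\theta=5/(\Lambda+5)$ and
\[
\kappa_I(z)=\sup_y\bigl(\theta^{-1}\|u_I(y,z)\|^2-\epsilon_Ic_I(y,z)\bigr).
\]
These functions are Lipschitz. By \eqref{five} and \eqref{sums},
\begin{equation}\label{kappa}
\sum_I\kappa_I(z)\le5/\theta+5=\Lambda+10 .
\end{equation}
Choose $M_I$ with $M_I''=\kappa_I$. Let $\delta_I=0$ for pairs and $\delta_I=1$ for singletons, and define
\[
G_I(x)=\epsilon_I\bigl(\Psi_I(P_Ix)-z\beta_I(P_Iy)\bigr)
+\tfrac12(\theta+\delta_I)\|P_Iy\|^2+M_I(z).
\]
This is a function of $z$ and the $y_i$ with $i\in I$. Let $h=\eta+\zeta\ell$ with $\eta\in Y$, and put $\xi=P_I\eta$. Then
\[
G_I''[h,h]=\bigl(\epsilon_IB_I[\xi,\xi]+\delta_I\|\xi\|^2\bigr)
+\bigl(\theta\|\xi\|^2+2\epsilon_I\zeta\,u_I(\xi)+(\epsilon_Ic_I+\kappa_I)\zeta^2\bigr).
\]
The first bracket is nonnegative by Lemma~\ref{lem:avg}(i), and the second by the definition of $\kappa_I$. So $G_I$ is convex.

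By Lemma~\ref{lem:avg}(iii) and \eqref{W}, we have, up to an affine function,
\[
\tfrac12(\Lambda+11)\|x\|^2+\Phi(x)=\sum_IG_I(x)
+\Bigl(\tfrac12(\Lambda+10)z^2-\sum_IM_I(z)\Bigr)+\tfrac12Q(x),
\]
where
\[
Q(x)=(\Lambda+11-\theta)\|y\|^2-(1+2\theta)W(y)+2z\beta(y)+z^2 .
\]
The middle term is a convex function of $z$, by \eqref{kappa}. Since $W(y)\le\Lambda\|y\|^2$ and $\theta(1+2\Lambda)\le10$, we have
\[
Q(x)\ge\|y\|^2-2|z|\,\|y\|+z^2\ge0 .
\]
As $Q$ is a chain function, Lemma~\ref{lem:chain}(ii) completes the finite case.

\emph{Step 4: infinite time scales.} Since $\Lambda<\infty$, the points of $\T\cap(0,1)$ are isolated. So $\T$ is an increasing union of finite time scales $\Sb_i$, each formed by $0$, $1$ and a block of consecutive interior points. Clearly $\Lambda(\Sb_i)\le\Lambda$. The finitely supported functions are dense in $Y$, as one sees by cutting off a Lipschitz function linearly near $0$ and $1$. In particular, $X_0=\bigcup_iX(\Sb_i)$ is dense in $X$.

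Let $F=\frac12(\Lambda+11)\|\cdot\|^2+\Phi$. Subtract from its Lagrangian the first-order Taylor polynomial at $(x,v,z)=0$. We may then assume that $0\le F(x)\le C\|x\|^2$. By the finite case, $F=\sum_tG_t^i$ on $X(\Sb_i)$. Here $t$ and $\sigma(t)$ lie in the block, and $G_t^i$ is a convex function of $(y(t),y(\sigma(t)),z)$. Supporting affine functions of these terms at the origin add up to zero, so we may take $G_t^i\ge0$. Then $G_t^i\le F$, and a diagonal subsequence gives convex limits $G_t\ge0$. They satisfy $\sum_tG_t\le F$ on $X_0$, and hence on $X$.

Both $F$ and $\sum_tG_t$ are convex and bounded on balls, so their difference $E$ is continuous. On $X_0$,
\[
E=\lim_A\,\lim_i\sum_{t\notin A}G_t^i ,
\]
where $A$ increases through finite sets exhausting $\T$. Thus $E$ is convex on $X_0$, and is unchanged by the addition of a finitely supported element of $Y$. By density, $E(x)=E(z\ell)$ for all $x\in X$. Therefore $G_t/\mu(t)+E(z\ell)$ is a convex Lagrangian for $F$, the first term being read as zero at those $t$ for which $G_t$ is not defined.
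\end{proof}

\begin{remark}
On an infinite time scale we do not claim that the Lagrangian of Step~4 is continuous in $t$ at $0$ or $1$. We have not optimized the constant $11$, and we do not know the exact value of $d(\T)$ in general.
\end{remark}

\subsection{Particular time scales}

Put $\tau(t)=\log\frac{t-a}{T-t}$. When $a=0$ and $T=1$, the functionals $h\mapsto h(s)$ and $h\mapsto h(t)$ on $Y$ have inner product $s(1-t)$ for $s\le t$. After normalization this becomes $e^{-|\tau(s)-\tau(t)|/2}$. Hence $\Lambda(\T)$ is the operator norm of the Gram matrix
\begin{equation}\label{gram}
\bigl(e^{-|\tau(s)-\tau(t)|/2}\bigr)_{s,t\in\T^\circ}.
\end{equation}

\begin{corollary}\label{cor:R}
Let $D$ be the supremum, over $r\in\R$, of the number of points of $\tau(\T^\circ)$ in $[r,r+1)$. Then
\[
D/2\le d(\T)\le6D+11 .
\]
Thus the defect is finite if and only if $D$ is. In particular, it is infinite on a real interval.
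\end{corollary}

\begin{proof}
The entries of \eqref{gram} belonging to one unit interval are at least $e^{-1/2}>1/2$. Each row sum is at most $2D/(1-e^{-1/2})\le6D$. Hence $D/2\le\Lambda(\T)\le6D$.
\end{proof}

For discrete time we obtain the sharp asymptotic behavior.

\begin{corollary}\label{cor:Z}
If $\T=\{0,1,\dots,N\}$ with $N\ge4$, then
\[
\frac N2-\frac6{N+1}\le d(\T)\le\frac N2+11 .
\]
The threshold of Remark~\ref{rem:cond} is therefore $1+2/N+O(N^{-2})$.
\end{corollary}

\begin{proof}
The function $h(t)=t(N-t)$ satisfies
\[
2h(t)-h(t-1)-h(t+1)=\frac2N\cdot\frac{N}{t(N-t)}\,h(t),\qquad 0<t<N .
\]
Being positive, it belongs to the least eigenvalue of this weighted problem. So the best constant in \eqref{hardy}, with the sum extended over all $0<t<N$, is $N/2$, and $h$ attains it. Here $\|h\|^2=N(N^2-1)/3$, and the two points $1,N-1\notin\T^\circ$ together contribute $2N(N-1)$. Hence $N/2-6/(N+1)\le\Lambda(\T)\le N/2$.
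\end{proof}

In the $q$-calculus the defect stays bounded as the horizon grows.

\begin{corollary}\label{cor:q}
Let $q>1$ and $\T_N=\{1,q,\dots,q^N\}$. Then
\[
\frac{\sqrt q+1}{\sqrt q-1}\le\liminf_{N\to\infty}d(\T_N)
\le\sup_Nd(\T_N)\le\frac{\sqrt q+1}{\sqrt q-1}+11 .
\]
\end{corollary}

\begin{proof}
We have $\tau(q^{k+1})-\tau(q^k)\ge\log q$. So the row sums of \eqref{gram} are at most $\sum_{j\in\mathbb Z}q^{-|j|/2}=(\sqrt q+1)/(\sqrt q-1)$. The same differences tend to $\log q$ as $k$ and $N-k$ tend to infinity. Test \eqref{gram} on the indicator of $p$ consecutive central indices, and let first $N$ and then $p$ tend to infinity. This shows that $\Lambda(\T_N)$ tends to the above sum.
\end{proof}

In some cases the two bounds of Theorem~\ref{thm:main} meet.

\begin{corollary}\label{cor:few}
The defect is zero if and only if $\T$ has at most four points. It equals $1$ on every time scale with five points. Its supremum over the time scales with $N+1\ge4$ points is $N-3$.
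\end{corollary}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:up}. If $\T$ has at least five points, then $\T^\circ$ is nonempty and \eqref{gram} has norm at least $1$. If the $N-3$ points of $\T^\circ$ approach one interior point, the norm tends to $N-3$.
\end{proof}

\subsection{Comparison with the classical problem}

We now drop the dependence on $x(T)$. The scalar case is an application of Legendre's transformation of the second variation. We include it for contrast with Theorem~\ref{thm:acc}.

\begin{proposition}
Let $f$ be regular and independent of $z$, and let $\cL_f$ be convex. Then $\cL_f$ splits along every partition. If $\T$ is finite, it has a convex Lagrangian.
\end{proposition}

\begin{proof}
Let $Q_s^t(x,h)$ be the second variation of $\int_s^tf\,\Delta r$. Put $\gamma(0,\cdot)=\gamma(1,\cdot)=0$, and for $0<t<1$ put
\[
\gamma(t,\xi)=\inf\{Q_t^1(x,h):\ x(t)=\xi,\ h(t)=1\}.
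\]
Translating $x$ on $[t,1]$ shows that $\gamma(t,\cdot)$ is an infimum of continuous functions. Convexity gives $\gamma(t,\xi)\ge-Q_0^t(\xi\ell/t,\ell/t)$. So $\gamma(t,\cdot)$ is Borel and locally bounded. Let $S(t,\cdot)$ be its second primitive, vanishing to first order at $0$.

The infimum of $Q_t^1$ over all continuations of $(x,h)$ beyond $t$ is $\gamma(t,x(t))h(t)^2$. This holds by homogeneity if $h(t)\ne0$, and by convexity if $h(t)=0$. Hence, for $s<t$,
\[
\gamma(s,x(s))h(s)^2\le Q_s^t(x,h)+\gamma(t,x(t))h(t)^2 .
\]
It follows that $\int_s^tf\,\Delta r+S(t,x(t))-S(s,x(s))$ is convex along every line. Over any partition, these functionals add up to $\cL_f$.
\end{proof}

One might attribute the growth in Corollary~\ref{cor:Z} to the presence of $z$ as a second variable. However, no fixed number of ordinary state variables produces it.

\begin{theorem}
Let $\T$ be finite, let $x$ take values in $\R^m$, and put $\|x\|^2=\int_0^1|x^\Delta|^2\Delta t$. Suppose that $f(t,x,v)$ is $C^2$ in $(x,v)$ and that $\Phi=\cL_f$ satisfies \eqref{class}. Then, for $\nu=16m$, the functional $\frac\nu2\|\cdot\|^2+\Phi$ has a Lagrangian $g(t,x,v)$ that is convex in $(x,v)$.
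\end{theorem}

\begin{proof}
Write $\T=\{0<t_1<\dots<t_n=1\}$. The case $n=1$ is trivial, so let $n\ge2$. Use the coordinates $x(t_i)\in\R^m$ in place of $y_i$, and delete $z$. Let $P_Ix$ interpolate $x$ at $0$ and the $t_i$, $i\in I$, and be constant afterwards. Then $P_{\{k,k+1\}}x$ still agrees with $P_{\{k\}}x$ on $[0,t_k]$ and with $P_{\{k+1\}}x$ on $[t_{k+1},1]$. So Lemmas~\ref{lem:chain} and~\ref{lem:avg} hold with the same proofs, with $\omega_i$ uniform on $[-R,R]^m$. As before, we may assume that $\Phi$ has been mollified.

Put $D_I(x)=B_I(x)-B_I(0)$ and $h_I=(h(t_i))_{i\in I}$. By Lemma~\ref{lem:avg}(ii), $D_I(x)[h,h']$ involves $h$ and $h'$ only through $h_I$ and $h_I'$. By (iv),
\begin{equation}\label{uncond}
\sum_{I\in\cI}\sup_x|D_I(x)[h,h']|\le5\|h\|\,\|h'\| .
\end{equation}
Let $\mathcal M$ be the convex set of forms $C(h)=\sum_IC_I(h_I)$, where each $C_I$ is a quadratic form with $C_I(h_I)\ge\sup_x|D_I(x)[h,h]|$. We claim that some $C\in\mathcal M$ satisfies $C\le16m\|\cdot\|^2$. We use the separation argument familiar from factorization theorems.

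If the claim fails, separation from the open convex set of forms strictly below $16m\|\cdot\|^2$ yields a positive semidefinite $\Sigma$ of trace $1$ with $\operatorname{tr}(\Sigma C)\ge16m$ on $\mathcal M$. Mix $\Sigma$ with a small multiple of the identity, and take the result as a covariance. Since $5\pi<16$, we get a nondegenerate centered Gaussian vector $h$ with
\[
\mathbb E\|h\|^2=1,\qquad \mathbb E\,C(h)>5\pi m\quad\text{for all }C\in\mathcal M .
\]
Let $|\cdot|_I$ be the Euclidean norm for which $h_I$ is standard. Let $r_I$ be the supremum over $x$ of the norm of $D_I(x)$ with respect to $|\cdot|_I$. For independent standard Gaussian vectors $\xi,\xi'$ and a bilinear form $A$, we have $\mathbb E|A[\xi,\xi']|\ge\frac2\pi\|A\|$. So \eqref{uncond}, applied to $h$ and an independent copy, gives $\sum_Ir_I\le5\pi/2$. The form $\sum_Ir_I|h_I|_I^2$ belongs to $\mathcal M$ and has expectation at most $2m\sum_Ir_I\le5\pi m$. This contradiction proves the claim.

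With such a $C$, each function
\[
\epsilon_I\bigl(\Psi_I(P_Ix)-\tfrac12B_I(0)[P_Ix,P_Ix]\bigr)+\tfrac12C_I(x_I)
\]
is convex. By Lemma~\ref{lem:avg}(iii), subtracting their sum from $8m\|x\|^2+\Phi(x)$ leaves an affine function plus the nonnegative form
\[
\tfrac12\bigl(\Phi''(0)[x,x]+16m\|x\|^2-C(x)\bigr).
\]
This form is a chain function, and Lemma~\ref{lem:chain}(ii) finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHMR}
J. Agler, J. W. Helton, S. McCullough and L. Rodman,
\emph{Positive semidefinite matrices with a given sparsity pattern},
Linear Algebra Appl. {\bf 107} (1988), 101--149.

\bibitem{AH}
B. Aulbach and S. Hilger,
\emph{A unified approach to continuous and discrete dynamics},
in ``Qualitative theory of differential equations (Szeged, 1988)'',
North-Holland, Amsterdam, 1990, 37--56.

\bibitem{Bohner}
M. Bohner,
\emph{Calculus of variations on time scales},
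Dynam. Systems Appl. {\bf 13} (2004), no.~3-4, 339--349.

\bibitem{BP}
M. Bohner and A. Peterson,
``Dynamic equations on time scales'',
Birkh\"auser, Boston, MA, 2001.

\bibitem{CTZ}
P. A. F. Cruz, D. F. M. Torres and A. S. I. Zinober,
\emph{A non-classical class of variational problems},
Int. J. Math. Model. Numer. Optim. {\bf 1} (2010), arXiv:0911.0353.

\bibitem{Dac}
B. Dacorogna,
\emph{Convexity of certain integrals of the calculus of variations},
Proc. Roy. Soc. Edinburgh Sect. A {\bf 107} (1987), no.~1-2, 15--26.

\bibitem{DD}
B. Dacorogna and O. Do\v{s}l\'y,
\emph{Convexity of certain integrals of the calculus of variations. III},
Boll. Un. Mat. Ital. B (7) {\bf 11} (1997), no.~4, 837--850.

\bibitem{GT}
A. Griewank and Ph. L. Toint,
\emph{On the existence of convex decompositions of partially separable functions},
Math. Programming {\bf 28} (1984), 25--49.

\bibitem{Gus}
G. Sh. Guseinov,
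\emph{Integration on time scales},
J. Math. Anal. Appl. {\bf 285} (2003), 107--127.

\bibitem{Hoef}
W. Hoeffding,
\emph{A class of statistics with asymptotically normal distribution},
Ann. Math. Statistics {\bf 19} (1948), 293--325.

\bibitem{KKRSS}
K. Kubjas, O. Kuznetsova, E. Robeva, P. Semnani and L. Sodomaco,
\emph{Log-concave density estimation in undirected graphical models},
arXiv:2206.05227.

\bibitem{MM}
A. B. Malinowska and N. Martins,
\emph{Generalized transversality conditions for the Hahn quantum variational calculus},
arXiv:1202.0176.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres,
\emph{Natural boundary conditions in the calculus of variations},
arXiv:0812.0705.

\bibitem{MT2}
A. B. Malinowska and D. F. M. Torres,
\emph{Backward variational approach on time scales with an action depending on the free endpoints},
arXiv:1101.0694.

\end{thebibliography}

\end{document}
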